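# A near-optimal regret–violation trade-off for online mixed equilibrium problems with stochastic gradients in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the limits of online distributed algorithms for mixed equilibrium problems with coupled inequality constraints. Each agent observes exact constraint values and sub-Gaussian gradient estimates, and no Slater condition is imposed. The dimension and the network parameters are fixed. Let $T$ be the horizon, $\Theta>0$ a known bound on the path length of the solutions, $\nu\le T^{-2}$ the failure probability, and $K=\Theta+\ln(1/\nu)$.

First, we prove that, on the unit ball, a sublinear regret guarantee $R$ forces violation $\Omega(K\sqrt{T/R})$ if the environment may react to past rounds. For sequences fixed in advance, the bound holds with $\ln(1/\nu)$ in place of $K$. Second, we construct an algorithm that attains the trade-off, up to logarithmic factors, down to the optimal regret $\sqrt{TK}$. At that regret the minimax violation is $T^{1/4}K^{3/4}$, again up to logarithms. Finally, we show that violation $\tilde{\mathcal O}(K)$ is possible at the same regret for optimization problems. Hence, under identical feedback, equilibrium problems are polynomially harder than optimization problems.

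## 1 Introduction

An equilibrium problem asks for a point $x$ in a convex set such that $f(x,y)\ge0$ for all $y$ in that set [2]. Convex optimization is the separable case $f(x,y)=\psi(y)-\psi(x)$. Variational inequalities, and with them many Nash equilibrium problems, correspond to $f(x,y)=\langle F(x),y-x\rangle$. When $f$ is a sum of bifunctions held by different agents, one speaks of a mixed equilibrium problem (MEP).

Xu, Lu, Wang and Zhu [1] introduced online MEPs with time-varying coupled constraints. Their stochastic algorithm uses noisy gradients together with exact constraint values. For $0<b<a<\min\{2b,1\}$, it has, with probability at least $1-\nu$,
$$
\text{regret }\ \mathcal O\big(T^{1+a-2b}+T^aK\big),\qquad
\text{violation }\ \mathcal O\big(\sqrt{T^{2+b-a}+T^{1+b}K}\big). \tag{1}
$$
The larger of the two exponents is at least $5/6$. The authors regard the inseparability of the two arguments of $f$ as a main difficulty. This raises two questions. How far can (1) be improved? Does inseparability change what any algorithm can achieve?

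The closest results concern online optimization with exact feedback. Without a Slater condition, static regret $\mathcal O(\sqrt T)$ and violation $\mathcal O(\sqrt T\ln T)$ are obtained in [3], [4]. In [5], dynamic regret and violation of order $\sqrt{T(1+\Theta)}$ are obtained by projecting onto the revealed feasible sets. In fixed dimension, regret $\tilde{\mathcal O}(R)$ with $R\ge\sqrt T$ is compatible with violation $\tilde{\mathcal O}(T/R)$ [6]. In the plane, regret $\mathcal O(\sqrt T)$ is compatible with violation $\mathcal O(T^{1/3})$ [7]. Both results use complete knowledge of past constraints.

As for lower bounds, the one in [3] is polynomial in $T$ only if the dimension grows with $T$, and the one in [8] concerns a particular algorithm. Noisy constraint values, a different feedback model, are studied in [9]. To our knowledge, no polynomial lower bound on the violation was known for the model of [1] in fixed dimension.

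Our contributions are as follows. Throughout, the dimension and the network parameters are fixed, $\nu\le T^{-2}$, and algorithms may know $T$, $\Theta$ and $\nu$.

1) On the unit ball, every algorithm with regret $R\le cT$ has violation $\Omega(K\sqrt{T/R})$ against environments that react to past rounds (Theorem 1). For fixed sequences we obtain $\Omega(\ln(1/\nu)\sqrt{T/R})$, even with one variable, one constraint and an arbitrarily small $\Theta>0$.

2) We give a distributed algorithm that matches the first bound up to logarithmic factors (Theorem 2). For bounded $\Theta$ and $\nu=T^{-2}$, it has regret $\tilde{\mathcal O}(T^{1/2})$ and violation $\tilde{\mathcal O}(T^{1/4})$. This pair is optimal for fixed sequences as well. The computational cost is exponential in the dimension.

3) If the bifunctions are separable, or if the constraint gradients are exact, then violation $\tilde{\mathcal O}(K)$ is possible with regret $\tilde{\mathcal O}(\sqrt{TK})$ (Theorem 3). Thus the factor $\sqrt{T/R}$ arises only when inseparability and noise are both present.

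Section 2 formulates the problem. Sections 3 and 4 present the lower and upper bounds. Section 5 gives examples, Section 6 concludes, and Section 7 contains the proofs.

***Notations.*** $\|\cdot\|$ is the Euclidean norm, $[\cdot]_+$ is the componentwise positive part, and $\mathbf 1\{\cdot\}$ is an indicator. For a distribution $p$ on a finite set, $p[\ell]=\sum_up(u)\ell(u)$. The affinity of two laws is $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. The positive constants $c$ and $C$ may change between occurrences. They depend only on the fixed parameters $m,h,n,U,\kappa,\kappa_1,\kappa_2,\kappa_3,L,\sigma_1,\sigma_2$ defined below. The notation $\tilde{\mathcal O}$ hides such constants and powers of $\ln T$.

## 2 Problem formulation

### 2.1 Basic graph theory

The agents $\mathcal V=\{1,\dots,n\}$ exchange messages once per round along the edges of a digraph $\mathcal G(t)$.

**Assumption 1.** For every integer $k\ge0$, the union of $\mathcal G(kU),\dots,\mathcal G((k+1)U-1)$ is strongly connected.

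A record that is always forwarded reaches a new agent in each such window, until all agents have it. Any $nU-1$ consecutive rounds contain $n-1$ windows. Hence a record created in round $t$ is known to everyone before the decisions of round $t+D$, where $D=nU$.

### 2.2 Online MEPs with stochastic gradients

In round $t\in\{1,\dots,T\}$, agent $i$ has a bifunction $f_i^t:\Omega\times\Omega\to\mathbb R$ and a constraint function $g_i^t=(g_{i1}^t,\dots,g_{ih}^t)$, where $\Omega\subset\mathbb R^m$. Write $f^t=\sum_if_i^t$, $g^t=\sum_ig_i^t$ and $\mathcal X^t=\{x\in\Omega:g^t(x)\le0\}$. A solution is a point $x_t^*\in\mathcal X^t$ with $f^t(x_t^*,y)\ge0$ for all $y\in\mathcal X^t$. We use the assumptions of [1].

**Assumption 2.**
(i) $\Omega$ is convex and compact, $\|x\|\le\kappa$ on $\Omega$, and $\mathcal X^t\ne\emptyset$.
(ii) $f_i^t(x,\cdot)$ and $g_{ik}^t$ are convex and differentiable, with $\|\nabla_2f_i^t\|\le\kappa_1$, $\|g_i^t\|\le\kappa_2$ and $\|\nabla g_{ik}^t\|\le\kappa_3$.
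(iii) $f_i^t(x,x)=0$, and $f_i^t(\cdot,y)$ is $L$-Lipschitz.

**Assumption 3.** $f^t(x,y)+f^t(y,x)<0$ for distinct $x,y\in\mathcal X^t$.

After choosing $x_i(t)\in\Omega$, agent $i$ observes the value $g_i^t(x_i(t))$. It also observes estimates of $\nabla_2f_i^t(x_i(t),x_i(t))$ and $\nabla g_i^t(x_i(t))$, with errors $\varepsilon_1$ and $\varepsilon_2$.

**Assumption 4.** Given the past and all random numbers of the algorithm and the environment, $\mathbb E\varepsilon_j=0$ and $\mathbb E\exp(\|\varepsilon_j\|^2/\sigma_j^2)\le\exp(1)$ for $j=1,2$.

All constants in these assumptions are positive. As in [1], the regret, the violation and the path length are
$$
\mathcal R_{i,T}=-\sum_{t=1}^Tf^t(x_i(t),x_t^*),\qquad
\mathcal R^g_{i,T}=\Big\|\Big[\sum_{t=1}^Tg^t(x_i(t))\Big]_+\Big\|,\qquad
\Theta_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|.
$$

An environment selects the functions, a solution $x_t^*$ and the noise laws. It is *oblivious* if it fixes them in advance. It is *reactive* if its choice in round $t$ may depend on the decisions and feedback of earlier rounds. It never sees the current decisions, the messages or the random numbers of the algorithm.

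**Definition 1.** Fix $T\ge2$, $\Theta>0$ and $0<\nu\le T^{-2}$, and put
$$H=\ln(1/\nu),\qquad K=\Theta+H .$$
A pair $R,V>0$ is *achievable* against a class of environments if some randomized algorithm guarantees
$$\mathbb P\big(\mathcal R_{i,T}\le R\ \text{ and }\ \mathcal R^g_{i,T}\le V\big)\ge1-\nu$$
for every agent $i$ and every environment in the class that keeps $\Theta_T\le\Theta$.

**Problem 1.** Determine the achievable pairs.

## 3 Lower bounds for all online strategies

### 3.1 The design of hard environments

Let $\Omega$ be the unit ball and let $e$ be a unit vector. Scaling all functions and noises changes only constants. We may therefore assume that $\kappa_1,\kappa_2,\kappa_3,L\ge4$ and that standard Gaussian noise satisfies Assumption 4.

We use a *relaxed game* with one decision maker. In round $t$, the environment selects $s_t\in\{\pm1\}$, $\chi_t\in\{0,1\}$, $|\beta_t|\le1/2$ and $\xi_t\in[0,1]$. The sign $s_t$ changes at most $\Theta/4$ times. The functions are
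$$
f^t(x,y)=\langle\chi_tx-\beta_te,\,y-x\rangle,\qquad g^t(x)=\xi_t\|x-s_te\|^2. \tag{2}
$$
The feedback at the decision $x_t$ consists of $g^t(x_t)$, the flag $\mathbf 1\{\xi_t>0\}$, and both gradients with independent standard Gaussian noise. The costs are
$$
\tilde R=\sum_t\langle\chi_tx_t-\beta_te,\,x_t-s_te\rangle,\qquad \tilde V=\sum_tg^t(x_t).
$$
When $\xi_t=0$, the point $s_te$ need not solve the MEP. The next lemma shows that this does not matter.

**Lemma 1.** Suppose that $(R,V)$ is achievable against reactive environments satisfying Assumptions 1–4. Then some algorithm for the relaxed game has $\tilde R\le2R$ and $\tilde V\le V$ with probability at least $1-2\nu$ against every reactive environment. The same holds with "oblivious" in both places.

**Proof.** See Appendix A. $\square$

Call a round *idle* if $\chi_t=\beta_t=\xi_t=0$. Fix $\pi\in(0,1)$, $\epsilon\in(0,1/8]$, and a density supported on $[0,\ln2]$ whose square root is Lipschitz on $\mathbb R$.

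For $|\theta|\le1/2$, a round has *type $(\theta,s)$* if $s_t=s$, $\chi_t=1$, $\beta_t=\theta$, and $\xi_t$ is drawn as follows. With probability $1-\pi$, $\xi_t=0$. Otherwise the round is *active*, and
$$\xi_t=\epsilon\exp(Y)/(1-s\theta)^2,$$
where $Y$ has the fixed density.

### 3.2 The lower bound analysis

**Lemma 2.** Consider a decision $x$ in a round of type $(\theta,s)$. Let $\mathfrak a$ be the affinity of the feedback laws for $s=1$ and $s=-1$, conditioned on the round being active. The unconditional affinity is $1-\pi(1-\mathfrak a)$, and
$$1-\mathfrak a\le C(\|x-\theta e\|^2+\epsilon^2).$$
If $\|x-\theta e\|\le1/4$, then $g^t(x)\ge\epsilon/4$ in an active round.

**Proof.** See Appendix B. $\square$

**Theorem 1.** Let $\Omega$ be the unit ball of $\mathbb R^m$, $m\ge1$. There is $c>0$ such that the following holds whenever $K\le cT$ and $R\le cT$.

(i) If $(R,V)$ is achievable against oblivious environments satisfying Assumptions 1–4, then
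$$R\ge c\sqrt{TK},\qquad V\ge c\ln(1/\nu)\sqrt{T/R}.$$

(ii) If $(R,V)$ is achievable against reactive environments satisfying Assumptions 1–4, then in addition
$$V\ge cK\sqrt{T/R}.$$

**Proof.** See Appendix C. $\square$

**Remark 1.** The bound on $R$ is a standard testing bound, similar to that of [10]. The bounds on $V$ are the new part. At the decision $\theta e$, the constraint value says nothing about $s$. Moving a distance $z$ away yields information $\mathcal O(\pi z^2)$ and costs regret $z^2$ on average. The same mechanism appears with uninformative prices in dynamic pricing [11]. Here the active rounds are rare and unpredictable, so the cost of exploration must be paid in every round.

**Remark 2.** The environments built in Lemma 1 have singleton feasible sets, and their constraints are very small in most rounds. The assumptions of [1] allow this. Theorem 1 makes no claim about problems with a uniform Slater margin.

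## 4 Online distributed strategy attaining the trade-off

### 4.1 The design of the online distributed algorithm

Rescale $\Omega$ to have diameter at most one. Put $\Lambda=C_1\ln T$ for a large constant $C_1$, and let $J=\lceil\log_2T\rceil\le\Lambda$ and $r_l=2^{-l}$. Define
$$F^t(x)=\nabla_2f^t(x,x),\qquad G^t(x)=\max\Big\{0,\ \max_k\sum_ig_{ik}^t(x)\Big\}.$$
The function $G^t$ is convex and $C$-Lipschitz, and $G^t(x_t^*)=0$.

We first describe one decision maker that receives the summed feedback at its decision $x_t$. It knows $G_t=G^t(x_t)$. Let $\hat F_t$ be its estimate of $F^t(x_t)$. Let $\hat c_t$ be its gradient estimate for the largest component of $g^t(x_t)$, with ties broken by index. Each estimate is replaced by zero if its norm exceeds $\Lambda$. By Assumption 4, the resulting bias is at most $1/T$ when $C_1$ is large.

**Weights.** For $0\le l\le J$, let $\mathcal N_l$ be a maximal subset of $\Omega$ with pairwise distances greater than $r_l$. The set $\mathcal N_0$ is a single root. The *children* of $v\in\mathcal N_{l-1}$ are the points of $\mathcal N_l$ within distance $6r_l$ of $v$. Their number $n_l(v)$ is at most $13^m$.

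The algorithm keeps transition probabilities $q_{l,t}(v'|v)$ from each point to its children, initially uniform. Let $p_t$ be the law of the endpoint in $\mathcal N_J$ of the resulting walk from the root. It will always have full support. We assume that $\mathcal N_J$ affinely spans $\mathbb R^m$. Otherwise we work in its affine hull and project the gradients.

The next lemma supplies coordinates adapted to $p_t$.

**Lemma 3.** Let $p$ have full support on $\mathcal N_J$ and mean $\bar x$. There are an orthonormal basis $e_1,\dots,e_m$, widths $1\ge d_1\ge\dots\ge d_m>0$ and a map $\alpha:\Omega\to\mathbb R^m$ with the following properties. Here $A=[d_1e_1,\dots,d_me_m]$, $w(u)=A^{-1}(u-\bar x)$, and $C_0\geq1$ depends only on $m$.

(i) $p[|w_j|]\le1$, $\|\alpha\|\le C_0$ and $p[\alpha w^{\top}]=I$.

(ii) $\alpha_iw_j$ is Lipschitz with constant $C_0/d_{\max\{i,j\}}$.

(iii) $\bar x+Az\in\Omega$ whenever $\|z\|\le1/(2C_0)$.

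**Proof.** See Appendix D. $\square$

**Decision.** Fix $0<\rho\le1/(2C_0\Lambda)$ and apply Lemma 3 to $p_t$. Draw a standard Gaussian vector $Z$ conditioned on $\|Z\|\le\Lambda$, and choose
$$x_t=\bar x+\rho AZ\in\Omega. \tag{3}$$
Put $\omega=1-\exp((\|Z\|^2-\Lambda^2)/2)\in[0,1]$. For large $C_1$,
$$\mathbb E(1-\omega)\le C\Lambda^m\exp(-\Lambda^2/2)\le1/T.$$

**Surrogates.** For a vector $b$ and a matrix $B$, define
$$S[b,B](u)=\rho^{-1}\langle b,w(u)\rangle+2\alpha(u)^{\top}Bw(u)-2\operatorname{tr}B .$$
With $\tau_j=\rho d_j$, set
$$
\begin{aligned}
\hat b_j&=Z_j\min\{G_t,\tau_j\}+\omega\tau_j\langle\hat c_t,e_j\rangle\mathbf 1\{G_t>\tau_j\},\\
\hat B_{ij}=\hat B_{ji}&=Z_i\hat b_j-\mathbf 1\{i=j\}\,\omega\min\{G_t,\tau_j\},\qquad i\le j .
\end{aligned}\tag{4}
$$
Thus, in each direction, small violations are handled by exact values and large ones by noisy gradients.

Let $Z'_j=Z_j\mathbf 1\{d_j\ge\rho\}$. The surrogates for the constraint and the bifunction are
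$$
S_t^g=S[\hat b,\hat B],\qquad
S_t^f(u)=\big(1+\rho\langle Z',\alpha(u)\rangle\big)\langle\hat F_t,u-\bar x\rangle-\rho\langle\hat F_t,AZ'\rangle. \tag{5}
$$

**Update.** Put $\eta=c\rho/\Lambda^5$ and $\zeta_0=c\sqrt{K/T}/\Lambda^2$ with $c$ small, and $W=CK\Lambda^2$ with $C$ large. Time is divided into phases $k=0,1,\dots$. Phase $k$ uses $\zeta_k=2^{-k}\zeta_0$ and ends as soon as the sum of $\eta G_t$ over the phase reaches $6W$. The loss is $\ell_t=\ell_t'+\ell_t''$, where
$$\ell_t'=\zeta_kS_t^f,\qquad \ell_t''=\ln\big(1+\eta(S_t^g+G_t)\big). \tag{6}$$
Starting from $M_J=\ell_t$, compute
$$
\begin{aligned}
M_{l-1}(v)&=-r_l\ln\sum_{v'}q_{l,t}(v'|v)\exp(-M_l(v')/r_l),\\
q_{l,t+1}(v'|v)&=\Big(1-\frac1T\Big)q_{l,t}(v'|v)\exp\Big(\frac{M_{l-1}(v)-M_l(v')}{r_l}\Big)+\frac1{Tn_l(v)} .
\end{aligned}\tag{7}
$$

**Distributed implementation.** All agents use a fixed point in the first $D$ rounds. The remaining rounds are split by their residue modulo $D$, and each class runs its own copy of (3)–(7). Agent 1 draws the vector $Z$ of round $t$ in round $t-D$. Every agent forwards all draws and feedback records from the last $D$ rounds. By Section 2.1, all agents can then compute the same $x_t$ in time. A message contains $\mathcal O(n^2Umh)$ numbers.

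**Remark 3.** Several ingredients come from earlier work. Update (7) combines fixed share [12] with multiscale exponential weights [13], [14]. Estimating derivatives from values goes back in online learning to [15]. Exploration shaped by the current weights, and Gaussian Hessian estimates, are used in [16], [17]. The logarithm in (6) follows [18], the phases play the role of the exponential penalty of [3], and interleaving follows [19]. The additional ingredients are Lemma 3 and the surrogates (4)–(5).

### 4.2 The convergence analysis

The following lemmas concern one copy. Its solutions form a subsequence of $(x_t^*)$, so their path length is at most $\Theta$.

**Lemma 4.** There are points $u_t\in\mathcal N_J$, determined by the solutions up to round $t$, with $\|u_t-x_t^*\|\le2/T$ and the following property. Suppose that (7) is run with any losses $\ell_t=\ell_t'+\ell_t''$ whose two parts are Lipschitz with constants $\lambda',\lambda''\le1/(48\Lambda)$. Then, on every interval $\mathcal I$ of rounds,
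$$
\sum_{t\in\mathcal I}\big(p_t[\ell_t]-\ell_t(u_t)\big)\le C(1+\Theta)\Lambda^2+C\lambda'^2T+C\lambda''\Lambda\sum_{t\in\mathcal I}p_t[|\ell_t''|].
$$

**Proof.** See Appendix E. $\square$

In the next two lemmas, $\mathbb E$ averages over the current $Z$ and the current noise, and $u\in\mathcal N_J$ is fixed.

**Lemma 5.** Let $\varphi$ be convex and Lipschitz on $\Omega$, and put $\Gamma(z)=\varphi(\bar x+\rho Az)$. Let $b_j=\mathbb E[\omega\,\partial_j\Gamma(Z)]$ and $B_{ij}=\mathbb E[\omega Z_i\,\partial_j\Gamma(Z)]$. Then $B$ is symmetric, and
$$S[b,B](u)\le\mathbb E\big[\omega\,(\varphi(u)-\varphi(x_t))\big].$$

**Proof.** See Appendix F. $\square$

**Lemma 6.** Under Assumptions 2 and 4, both surrogates have $p_t$-mean zero, are $C\Lambda^2$-Lipschitz, and are bounded by $C\Lambda^2$. Moreover:

(i) $p_t[|S_t^g|]\le C\Lambda^2G_t/\rho$ and $\mathbb E[S_t^g(u)+G_t]\le G^t(u)+C\Lambda/T$;

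(ii) $\mathbb E[S_t^f(u)-f^t(x_t,u)]\le C\Lambda^2(\rho^2+1/T)$.

**Proof.** See Appendix G. $\square$

**Theorem 2.** Suppose that $C\sqrt{TK}\ln^4T\le R\le T$. Then $(R,V)$ is achievable against reactive environments satisfying Assumptions 1, 2 and 4, with
$$V=CK\sqrt{T/R}\,\ln^9T .$$
The same bound holds for the larger quantity $\sum_t\|[g^t(x_i(t))]_+\|$.

**Proof.** See Appendix H. $\square$

**Theorem 3.** Let $K\le T$. Consider reactive environments satisfying Assumptions 1, 2 and 4, and suppose that one of the following is known to hold in every round:

(i) $f^t(x,y)=\psi^t(y)-\psi^t(x)$ for some function $\psi^t$;

(ii) the constraint gradients are observed without noise.

Then $(C\sqrt{TK}\ln^4T,\ CK\ln^9T)$ is achievable.

**Proof.** See Appendix I. $\square$

**Remark 4.** For reactive environments, Theorems 1 and 2 solve Problem 1 up to logarithmic factors, in the worst case over $\Omega$. The frontier is $RV^2\approx TK^2$ for $\sqrt{TK}\lesssim R\lesssim T$. For oblivious environments, the bounds match when $\Theta=\tilde{\mathcal O}(\ln(1/\nu))$. Unlike the algorithm of [1], ours uses $\Theta$ and $\nu$ and stores $\mathcal O(T^m)$ weights. Its purpose is to locate the frontier.

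## 5 Examples

**Example 1.** On $\Omega=[-1,1]$, consider
$$f_{\rm opt}(x,y)=\tfrac12y^2-\tfrac12x^2,\qquad f_{\rm eq}(x,y)=x(y-x).$$
These bifunctions give the same gradient feedback, and they have the same solution on every closed interval. Suppose that the constraints force the solution to be an unknown endpoint. Choosing $\pm z$ with equal probability has expected regret $(z^2-1)/2\le0$ under $f_{\rm opt}$, but $z^2$ under $f_{\rm eq}$. Exploration is therefore free in the first problem and costly in the second.

**Example 2.** Let $\nu=T^{-2}$. The table lists the exponents of $T$ in (regret, violation).

| | $\Theta=1$ | $\Theta=\sqrt T$ |
|---|---|---|
| Bound (1), best common exponent | $(5/6,\ 5/6)$ | $(11/12,\ 11/12)$ |
| MEPs, same regret as above | $(5/6,\ 1/12)$ | $(11/12,\ 13/24)$ |
| MEPs, optimal regret | $(1/2,\ 1/4)$ | $(3/4,\ 5/8)$ |
| Optimization, Theorem 3 | $(1/2,\ 0)$ | $(3/4,\ 1/2)$ |

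In the two middle rows, the violation exponents are optimal against reactive environments. For $\Theta=1$, they are also optimal against oblivious ones.

## 6 Conclusions

In fixed dimension, for $\nu\le T^{-2}$ and reactive environments, we have determined the regret–violation trade-off of online MEPs with stochastic gradients up to logarithmic factors. It separates equilibrium problems from optimization problems by a polynomial factor, and the separation already holds for oblivious environments.

We have not determined the optimal dependence on large $\Theta$ for oblivious environments, the trade-off at constant failure probability, or the dependence on the dimension and the network. Whether an efficient algorithm attains the frontier also remains open.

## 7 Appendix

### A. Proof of Lemma 1

Let $\delta>0$ be small, and let $E_t,E_t'$ be independent and uniform on $[0,1]$.

The relaxed algorithm simulates the given network and copies the decisions of agent 1. All other agents, and all constraint components after the first, receive zeros. Agent 1 receives the relaxed feedback, except that the constraint value is replaced by $\exp(-E_t/\delta)$ when $\xi_t=0$.

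Given a relaxed environment, define an actual one as follows. Agent 1 holds (2), with $\chi_t$ replaced by $\max\{\chi_t,\delta\}$. When $\xi_t=0$, its constraint is replaced by
$$g^t(x)=\exp(-E_t/\delta)\,\|x-(1-\delta E_t')s_te\|^2 .$$
To make its later choices, the environment treats the value observed in such a round as zero.

Each feasible set is a single point $x_t^*$ within $\delta$ of $s_te$. Each bifunction is strictly monotone on $\Omega$. Thus Assumptions 2–4 hold, and $\Theta_T\le\Theta/2+2\delta T$. If the relaxed environment is oblivious, the actual one is a mixture of oblivious environments.

We compare the input of agent 1 in the two processes, given the same past and the same decision $x$. The laws of the bifunction gradient differ by at most $C\delta$ in total variation. If $\xi_t>0$, the constraint feedback has the same law in both.

If $\xi_t=0$, replacing the mean of the constraint gradient by zero costs at most $C\,\mathbb E\exp(-E_t/\delta)\le C\delta$. Given $E_t'$, the logarithms of the two values are uniform on intervals of length $1/\delta$, shifted by $2\ln\|x-x_t^*\|$. Since $x_t^*$ is uniform on a segment of length $\delta$, we have $\mathbb E\big|\ln\|x-x_t^*\|\big|\le C\ln(1/\delta)$ for every $x$.

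Hence the two processes can be coupled to agree except with probability $CT\delta\ln(1/\delta)$. When they agree, $\tilde V\le\mathcal R^g_{1,T}$ because all constraint values are nonnegative, and $|\tilde R-\mathcal R_{1,T}|\le C\delta T$. Taking $\delta$ small enough proves the lemma.

### B. Proof of Lemma 2

The flag is observed, and the feedback of an inactive round does not depend on $s$. This gives the unconditional affinity.

Put $z=\|x-\theta e\|$. The bound on $1-\mathfrak a$ is trivial if $z>1/4$, so let $z\le1/4$. Since $\|\theta e-se\|=1-s\theta\ge1/2$,
$$\frac{\|x-se\|}{1-s\theta}\in[1-2z,\,1+2z].$$
Thus an active value is at least $\epsilon/4$. Its logarithm is $\ln\epsilon+Y$ plus a shift of size at most $Cz$. The square root of the density of $Y$ is Lipschitz and compactly supported, so the two laws of the value have affinity at least $1-Cz^2$.

Given the value and $s$, the constraint gradient is Gaussian with identity covariance and mean of norm at most $32\epsilon$. Two such laws have affinity at least $1-C\epsilon^2$. The bifunction gradient does not depend on $s$. Combining these facts proves the claim.

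### C. Proof of Theorem 1

We work with the algorithm of Lemma 1. Since $2\ln T\le K\le cT$, we may assume that $T$ is large and $\nu$ is small. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Bretagnolle–Huber inequality $P(E)+P'(E^c)\ge\frac12\exp(-\mathrm{KL}(P\|P'))$ [20].

*Step 1: the regret.* Take $\chi_t=\xi_t=0$ and $\beta_t=\beta s_t$. The regret in such a round is $\beta(1-s_t\langle e,x_t\rangle)$.

First let the sign be constant, with $\beta^2=H/(4T)$. The two transcript laws have divergence $2\beta^2T=H/2$. Every transcript has regret at least $\beta T$ for one of the signs. If $2R<\beta T$, then $4\nu\ge\sqrt\nu/2$, which is false. Hence $R\ge\sqrt{TH}/4\ge1$. Since $\tilde R\le3T$ always, every environment covered by Lemma 1 satisfies
$$\mathbb E\tilde R\le2R+6T\nu\le3R. \tag{8}$$

Next suppose that $\Theta\ge H$. Use $N=\lceil\Theta/4\rceil$ blocks of length $T_1=\lfloor T/N\rfloor$, with independent uniform signs. The remaining rounds are idle and keep the last sign. Let $\beta=1/(2\sqrt{T_1})$. The divergence within a block is at most $1/2$, so $\mathbb E[s_t\langle e,x_t\rangle]\le1/2$. Then (8) gives $3R\ge\beta NT_1/2\ge c\sqrt{T\Theta}$.

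Together, these bounds give $R\ge c\sqrt{TK}$.

*Step 2: the violation for oblivious environments.* Put $\epsilon=\sqrt{R/T}$ and $\pi=c_1H/R$, where $c_1$ is a small constant fixed before $c$. By Step 1 and the hypotheses, $\epsilon\le1/8$, $\pi\le1/2$ and $\pi T\ge32$.

Let $P_s$ be the law of the transcript, including the algorithm's random numbers, when all rounds have type $(0,s)$. The environment may instead become idle after any fixed round. A union bound over these $T$ environments shows that, with $P_s$-probability at least $1-2T\nu$, every prefix has regret at most $2R$ and violation at most $V$.

Stop the transcript after the first round in which $\sum\|x_t\|^2$ exceeds $2R$, or after round $T$. Let $\mathcal E_s$ be the set of stopped transcripts whose regret against $se$ exceeds $2R$ or whose observed values sum to more than $V$. Then
$$P_s(\mathcal E_s)\le2T\nu\le2\sqrt\nu .$$

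Define a third law $Q$ by running the same algorithm with a different feedback law. In each round, use the geometric mean of the two feedback densities, divided by their affinity $a_t$. On stopped transcripts,
$$\sqrt{dP_1\,dP_{-1}}=\Big(\prod_ta_t\Big)\,dQ .$$
Since $a_t\ge1/2$, we have $a_t\ge\exp(-2(1-a_t))$. For small $c_1$, Lemma 2 gives
$$\prod_ta_t\ge\exp\big(-C\pi(2R+1+\epsilon^2T)\big)\ge\nu^{1/8}. \tag{9}$$

Suppose that $V<\pi\epsilon T/32$. The average of the regrets against $e$ and $-e$ is $\sum\|x_t\|^2$. Thus a transcript outside $\mathcal E_1\cup\mathcal E_{-1}$ lasts $T$ rounds and has $\sum\|x_t\|^2\le2R$. At least $T/2$ of its rounds then satisfy $\|x_t\|^2\le4R/T$. Call these rounds central.

Since $R/T\le c$, Lemma 2 shows that a central round is active with conditional $Q$-probability $\pi\mathfrak a/a_t\ge\pi/2$. When active, it contributes at least $\epsilon/4$ to the violation. So a transcript outside $\mathcal E_1\cup\mathcal E_{-1}$ has fewer than $\pi T/8$ active rounds among its first $\lceil T/2\rceil$ central rounds. By Chernoff's bound, this has $Q$-probability at most $\exp(-\pi T/32)\le1/2$.

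Now (9) and the Cauchy–Schwarz inequality yield
$$
\tfrac12\nu^{1/8}\le\int_{\mathcal E_1\cup\mathcal E_{-1}}\sqrt{dP_1\,dP_{-1}}
\le\sqrt{P_1(\mathcal E_1)}+\sqrt{P_{-1}(\mathcal E_{-1})}\le2\sqrt2\,\nu^{1/4}.
$$
This is false for small $\nu$. Hence $V\ge(c_1/32)H\sqrt{T/R}$, which completes (i).

*Step 3: the violation for reactive environments.* By Step 2, we may assume that $\Theta\ge H$. Use the $N$ blocks and the independent signs of Step 1. Keep $\epsilon=\sqrt{R/T}$, and put $\pi=c_2N/R$ with $c_2$ small. Step 1 gives $\pi<1$.

Let $\theta_t$ be the conditional mean of the current sign $s$, given earlier decisions and feedback. The environment can compute it by Bayes' rule. Further conditioning on the algorithm's random numbers does not change it.

If $|\theta_t|\le1/2$, call the round *live* and give it type $(\theta_t,s)$. Otherwise the round is idle, so $\theta_t$ stays fixed until the block ends.

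The conditional expected regret of a live round is $\|x_t-\theta_te\|^2$. By (8),
$$\mathbb E\sum_{t\ \rm live}\|x_t-\theta_te\|^2\le3R. \tag{10}$$

Within a block, $\theta_t$ is a martingale starting at zero. Let $\phi_\pm$ be the feedback densities in a live round, and let $\mu_\pm=(1\pm\theta_t)/2\ge1/4$. The martingale increment is
$$\frac{2\mu_+\mu_-(\phi_+-\phi_-)}{\mu_+\phi_++\mu_-\phi_-}.$$
By Lemma 2, its conditional second moment is at most
$$\int\frac{(\phi_+-\phi_-)^2}{\phi_++\phi_-}\le4\big(1-\mathrm{Aff}(\phi_+,\phi_-)\big)\le C\pi\big(\|x_t-\theta_te\|^2+\epsilon^2\big).$$

A block containing an idle round ends with $|\theta|>1/2$. By Chebyshev's inequality and (10), the expected number of such blocks is at most $C\pi(3R+\epsilon^2T)\le N/2$. So the expected number of live rounds is at least $NT_1/2\ge T/4$.

By (10), the expected number of live rounds with $\|x_t-\theta_te\|>1/4$ is at most $48R\le T/8$. Lemma 2 therefore gives $\mathbb E\tilde V\ge\pi\epsilon T/32$.

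Finally, $\tilde V\le4T$ always, so $\mathbb E\tilde V\le V+8T\nu\le2V$ by Step 2. Hence $V\ge c\Theta\sqrt{T/R}$, which proves (ii).

### D. Proof of Lemma 3

Write $y=u-\bar x$. Given $e_1,\dots,e_{j-1}$, let $P_j$ be the orthogonal projection onto their complement. Define
$$d_j=p[\|P_jy\|],\qquad N_j(y)=\|P_jy\|+\sum_{i<j}\frac{d_j}{d_i}|\langle e_i,y\rangle| .$$
The widths are positive and nonincreasing. The function $N_j$ is a norm, with $N_j(y)\le m\|y\|$ and $p[N_j]\le md_j$.

Let $e_j$ be a top unit eigenvector of $p[P_jyy^{\top}P_j/N_j(y)]$, where $0/0=0$. By Cauchy–Schwarz, the trace of this matrix is at least $d_j^2/p[N_j]\ge d_j/m$. Its top eigenvalue is therefore at least $d_j/m^2$. In particular, $e_j$ lies in the range of $P_j$, so $p[|w_j|]\le1$.

(i) Put $\gamma_j=\langle e_j,y\rangle/N_j(y)\in[-1,1]$ and $\Pi=p[\gamma w^{\top}]$. All entries of $\Pi$ have absolute value at most one. The eigenvector property gives $\Pi_{jj}\ge m^{-2}$ and $\Pi_{ji}=0$ for $i>j$. Thus $\Pi^{-1}$ is lower triangular and bounded in terms of $m$. Set $\alpha=\Pi^{-1}\gamma$.

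(ii) Let $\phi,\phi'$ be linear forms with $|\phi|,|\phi'|\le N_j$. The product rule shows that $\phi\phi'/N_j$ is $3$-Lipschitz for the norm $N_j$. Apply this to $\phi=\langle e_j,y\rangle$ and $\phi'=d_{\max\{i,j\}}w_i$. It follows that $\gamma_jw_i$ is Lipschitz with constant $3m/d_{\max\{i,j\}}$. Since $\alpha_j$ is a bounded combination of $\gamma_1,\dots,\gamma_j$, (ii) follows.

(iii) The function $1+\langle z,\alpha-p[\alpha]\rangle$ is nonnegative and has $p$-mean one. By (i), the mean of $u$ with these weights is $\bar x+Az$. This point is therefore in $\Omega$.

### E. Proof of Lemma 4

For each level $l$, maintain a point $v_l(t)\in\mathcal N_l$. Initially it is within $r_l$ of the solution. Keep it while its distance to $x_t^*$ is at most $2r_l$, and otherwise reset it to a point within $r_l$. There are at most $\Theta/r_l$ resets. The point $v_l(t)$ is always a child of $v_{l-1}(t)$. Put $u_t=v_J(t)$.

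*Comparison with $u_t$.* Evaluate (7) along the pair $(v_{l-1}(t),v_l(t))$. This gives
$$M_{l-1}(v_{l-1}(t))-M_l(v_l(t))\le r_l\big(\ln q_{l,t+1}-\ln q_{l,t}+2/T\big).$$
The interval $\mathcal I$ splits into at most $1+2\Theta/r_l$ pieces on which the pair is constant. All transition probabilities lie in $[1/(13^mT),1]$, so the logarithms telescope to at most $C\Lambda$ on each piece. Writing $M_{0,t}$ for the root value in round $t$ and summing over levels, we get
$$\sum_{t\in\mathcal I}\big(M_{0,t}-\ell_t(u_t)\big)\le C(1+\Theta)\Lambda^2. \tag{11}$$

*Comparison with the mean.* Fix a round and a point $v\in\mathcal N_{l-1}$. Write $\mathbb E_v$ and $\mathrm{Var}_v$ for moments over a random child of $v$.

Every endpoint below $v$ is within $12r_l$ of $v$. Hence the values of $M_l$ at its children lie in an interval of length $24(\lambda'+\lambda'')r_l\le r_l$. Using $\exp(a)\le1+a+a^2$ for $|a|\le1$, we obtain
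$$0\le\mathbb E_vM_l-M_{l-1}(v)\le\mathrm{Var}_v(M_l)/r_l. \tag{12}$$

Let $M_l''$ be given by the same recursion for $\ell_t''$ alone. Its range over the children is at most $24\lambda''r_l$, so
$$\mathrm{Var}_v(M_l'')\le48\lambda''r_l\,\mathbb E_v|M_l''| .$$
Inequality (12) for $M''$ then gives $|M''_{l-1}(v)|\le(1+48\lambda'')\mathbb E_v|M_l''|$. Since $48\lambda''J\le1$, the mean of $|M_l''|$ along the walk is at most $3p_t[|\ell_t''|]$ at every level.

The recursion is monotone and commutes with adding constants. Therefore $|M_l-M_l''-\ell_t'(v)|\le12\lambda'r_l$ on the children of $v$. It follows that
$$\mathrm{Var}_v(M_l)\le2\mathrm{Var}_v(M_l'')+288\lambda'^2r_l^2 .$$
Averaging (12) along the walk and summing over levels gives
$$p_t[\ell_t]-M_{0,t}\le C\lambda'^2+C\lambda''\Lambda\,p_t[|\ell_t''|].$$
Summing over $\mathcal I$ and adding (11) proves the lemma.

### F. Proof of Lemma 5

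Let $\phi$ be the density of $Z$. The product $\omega\phi$ vanishes on the sphere $\|z\|=\Lambda$ and has gradient $-z\phi$ inside it. For any Lipschitz function $\Psi$, integration by parts gives
$$
\mathbb E[\omega\,\partial_j\Psi]=\mathbb E[Z_j\Psi],\qquad
\mathbb E[\omega Z_i\,\partial_j\Psi]=\mathbb E\big[(Z_iZ_j-\mathbf 1\{i=j\}\omega)\Psi\big]. \tag{13}
$$
In particular, $B$ is symmetric.

Put $\Delta(z)=\Gamma(0)-\Gamma(z)+\langle\nabla\Gamma(z),z\rangle$. By convexity, for almost every $z$ we have $\Delta(z)\ge0$ and
$$\varphi(u)=\Gamma(w(u)/\rho)\ge\Gamma(0)-\Delta(z)+\rho^{-1}\langle\nabla\Gamma(z),w(u)\rangle .$$
Multiply by $\omega\,(1+2\rho\langle\alpha(u),Z\rangle)$, which lies in $[0,2\omega]$, and take expectations. Since $\mathbb E[\omega Z]=0$,
$$\mathbb E[\omega]\varphi(u)\ge\mathbb E[\omega]\Gamma(0)-2\mathbb E[\omega\Delta]+\rho^{-1}\langle b,w(u)\rangle+2\alpha(u)^{\top}Bw(u).$$

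Let $\mathcal J=\mathbb E[\omega(\Gamma(Z)-\Gamma(0))]$, which is nonnegative by Jensen's inequality. Then $\mathbb E[\omega\Delta]=\operatorname{tr}B-\mathcal J$. The right-hand side above equals $\mathbb E[\omega\Gamma(Z)]+\mathcal J+S[b,B](u)$, and the claim follows.

### G. Proof of Lemma 6

Lemma 3 has two consequences. First, $p_t[S[b,B]]=0$ for all $b$ and $B$. Second, if $|b_j|\le\mu\tau_j$ and $|B_{ij}|\le\mu\tau_{\max\{i,j\}}$, then $S[b,B]$ is $C\mu$-Lipschitz. Having mean zero, it is then also bounded by $C\mu$.

(i) The estimates (4) satisfy these conditions with $\mu=C\Lambda^2$. All their entries are also at most $C\Lambda^2G_t$ in absolute value. Hence $p_t[|S_t^g|]\le C\Lambda^2G_t/\rho$ by Lemma 3(i).

Apply Lemma 5 to $\varphi=G^t$, and write
$$\Gamma=\min\{\Gamma,\tau_j\}+[\Gamma-\tau_j]_+ .$$
Use (13) for the first summand. Almost everywhere, the $j$th derivative of the second summand is $\tau_j\langle c_t,e_j\rangle\mathbf 1\{G_t>\tau_j\}$, where $c_t$ is the gradient that $\hat c_t$ estimates.

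Thus $\mathbb E\hat b_j$ and $\mathbb E\hat B_{ij}$, for $i\le j$, differ from $b_j$ and $B_{ij}$ by at most $\Lambda\tau_j/T$. Symmetry covers the entries with $i>j$. Since $S$ is linear in $(b,B)$,
$$\mathbb ES_t^g(u)\le\mathbb E[\omega(G^t(u)-G_t)]+C\Lambda/T .$$
Together with $\mathbb E(1-\omega)\le1/T$, this proves (i).

(ii) The identity $p_t[w\alpha^{\top}]=I$ gives $p_t[S_t^f]=0$. The nonlinear terms of $S_t^f$ are $\rho Z_j'\langle\hat F_t,e_i\rangle d_i\,\alpha_jw_i$ with $d_j\ge\rho$. For these indices, $\rho d_i/d_{\max\{i,j\}}\le1$. So $S_t^f$ is $C\Lambda^2$-Lipschitz, and hence bounded by $C\Lambda^2$.

Put $\vartheta=1+\rho\langle Z',\alpha(u)\rangle\in[1/2,3/2]$. Then
$$S_t^f(u)=\vartheta\langle\hat F_t,u-x_t\rangle+\rho\big\langle\hat F_t,\ (\vartheta-1)AZ+A(Z-Z')\big\rangle .$$
The last vector has norm at most $C\rho\Lambda^2$. Convexity gives $\langle F^t(x_t),u-x_t\rangle\le f^t(x_t,u)$. Averaging first over the noise, we find
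$$\mathbb ES_t^f(u)\le\mathbb E[\vartheta f^t(x_t,u)]+C\Lambda^2(\rho^2+1/T).$$
Finally, $\mathbb E\vartheta=1$. By Assumption 2(iii),
$$\mathbb E[(\vartheta-1)f^t(x_t,u)]=\mathbb E\big[(\vartheta-1)(f^t(x_t,u)-f^t(\bar x,u))\big]\le C\rho^2\Lambda^2 .$$

### H. Proof of Theorem 2

Consider one copy. The environment's random numbers and the earlier rounds determine $f^t$, $g^t$, $p_t$ and $u_t$. The current $Z$ is independent of them. Hence Lemma 6 applies conditionally with $u=u_t$.

*Step 1: an inequality on every interval.* Put $Y_t=S_t^g+G_t$. Then $|\eta Y_t|\le1/2$ and $p_t[Y_t]=G_t$. Lemma 6 gives
$$p_t[|Y_t|]\le C\Lambda^2G_t/\rho,\qquad p_t[Y_t^2]\le C\Lambda^4G_t/\rho .$$
Lemma 4 applies with $\lambda'=C\zeta_0\Lambda^2$ and $\lambda''=C\eta\Lambda^2$. For $|a|\le1/2$, we have $\ln(1+a)\ge a-a^2$ and $|\ln(1+a)|\le2|a|$. Therefore
$$p_t[\ell_t'']-C\lambda''\Lambda\,p_t[|\ell_t''|]\ge\eta G_t-C\eta^2\Lambda^5G_t/\rho\ge\eta G_t/2. \tag{14}$$

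Since $G^t(u_t)\le C/T$, Lemma 6(i) bounds the conditional mean of $\exp(\ell_t''(u_t))$ by $1+C/T$. Apply Markov's inequality and a union bound over intervals. With probability at least $1-\nu/(2D)$, every interval satisfies
$$\sum_{t\in\mathcal I}\ell_t''(u_t)\le C+\ln(2DT^2/\nu)\le CK. \tag{15}$$

Let $\Sigma_k$ be the sum of $-S_t^f(u_t)$ over phase $k$. We have $p_t[\ell_t']=0$ and $\lambda'^2T\le CK$. Thus Lemma 4, (14) and (15) give, for every phase,
$$\zeta_k\Sigma_k+\frac\eta2\sum_{t\in\text{phase }k}G_t\le W. \tag{16}$$

*Step 2: the violation.* In a completed phase, (16) implies $\Sigma_k\le-2W/\zeta_k$. Since $|\Sigma_k|\le C\Lambda^2T$, this forces $2^k\le CT$. So there are at most $C\Lambda$ phases. Each contributes at most $6W/\eta+C$ to $\sum_tG_t$. Hence
$$\sum_tG_t\le C\Lambda W/\eta\le CK\Lambda^8/\rho. \tag{17}$$

*Step 3: the regret.* If the last phase has index $k\ge1$, then
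$$\Sigma_k\le W/\zeta_k=2W/\zeta_{k-1}\le-\Sigma_{k-1}.$$
All earlier sums are negative. If the last phase has index zero, then $\Sigma_0\le W/\zeta_0$. In both cases,
$$\sum_k\Sigma_k\le W/\zeta_0\le C\Lambda^4\sqrt{TK}.$$

By Lemma 6(ii) and Azuma's inequality, with probability at least $1-\nu/(2D)$,
$$\sum_t\big(S_t^f(u_t)-f^t(x_t,u_t)\big)\le C\Lambda^2\big(\rho^2T+\sqrt{TK}\big).$$
Replacing $u_t$ by $x_t^*$ changes the regret by at most $C$. Hence
$$-\sum_tf^t(x_t,x_t^*)\le C\Lambda^4\sqrt{TK}+C\Lambda^2\rho^2T. \tag{18}$$

Add (17) and (18) over the $D$ copies. The first $D$ rounds cost at most $C$, and $\|[g^t(x_t)]_+\|\le\sqrt h\,G_t$. Choosing $\rho=c\sqrt{R/T}/\Lambda$ proves the theorem.

### I. Proof of Theorem 3

(i) Replace $S_t^f$ by $S[\tilde b,\tilde B]$, where
$$\tilde b_j=\omega\tau_j\langle\hat F_t,e_j\rangle,\qquad \tilde B_{ij}=\tilde B_{ji}=Z_i\tilde b_j\quad(i\le j).$$
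As in Appendix G, this surrogate has mean zero and is $C\Lambda^2$-Lipschitz. Its bias is at most $C\Lambda/T$. Lemma 5 with $\varphi=\psi^t$ gives
$$\mathbb E[S_t^f(u)-f^t(x_t,u)]\le C\Lambda/T .$$
Thus Appendix H applies without the term $\rho^2T$ in (18). Taking $\rho=1/(2C_0\Lambda)$ in (17) proves the claim.

(ii) Choose $x_t=\bar x$, $S_t^f(u)=\langle\hat F_t,u-\bar x\rangle$ and $\eta=c/\Lambda$. Lemma 6(ii) then holds with $\rho=0$. The exact feedback supplies a subgradient $c_t$ of $G^t$ at $\bar x$. Use
$$\ell_t''(u)=\eta\big[G_t+\langle c_t,u-\bar x\rangle\big]_+ .$$
This function is nonnegative and $C\eta$-Lipschitz. Jensen's inequality gives $p_t[\ell_t'']\ge\eta G_t$, so the left-hand side of (14) is again at least $\eta G_t/2$. Convexity gives $\ell_t''(u_t)\le\eta G^t(u_t)\le C/T$, so (15) holds.

The rest of Appendix H yields regret at most $C\Lambda^4\sqrt{TK}$ and violation at most $C\Lambda W/\eta\le CK\Lambda^4$.
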